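\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{A sharp sensor threshold for a parabolic linear SPDE\\
with a small noise in three or more space dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We estimate the reaction and diffusion coefficients of a parabolic linear stochastic
partial differential equation (SPDE) without advection on $(0,1)^d$, $d\ge3$.
The noise has size $\epsilon$ and a diagonal power-law covariance.
The initial value is unknown, lies in a Sobolev ball and excites $d+1$ suitable modes.
The solution is observed on the uniform grid of mesh $1/M$ at $N\gg L^2$ times in $[0,T]$,
where $L=\log(1/\epsilon)$.
We show that such a grid has an explicit dead time, proportional to $L^{1-2/d}/M^2$.
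If $T$ is shorter than the dead time, rate $\epsilon$ is impossible, and we compute the
logarithm of the minimax risk up to a factor $1+o(1)$.
For a fixed grid the risk is $\exp\{-(c+o(1))L^{d/(2d-2)}\}$ with an explicit $c$.
If the dead time converges to $T_0\in(0,T)$, we construct an estimator that is
asymptotically normal at rate $\epsilon$, with the small-noise information of the whole
field on $[T_0,T]$.
For sufficiently smooth noise and initial value, it is efficient at almost every parameter.
The number of grid points needed for rate $\epsilon$ is thus an explicit constant times
$L^{d/2-1}$.

\section{Introduction}

Let $d\ge3$. We consider the SPDE
\begin{equation}\label{spde}
dX_t(y)=\Big(\sum_{i=1}^d\theta_i\frac{\partial^2X_t(y)}{\partial y_i^2}+\theta_0X_t(y)\Big)dt
+\epsilon\,dW_t(y),\qquad (t,y)\in[0,T]\times(0,1)^d,
\end{equation}
with zero boundary values and $X_0=\xi$.
The noise is $W_t=\sum_{k\in\mathbb N^d}|k|^{-\beta}e_kB_k(t)$, where
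$e_k(y)=2^{d/2}\prod_i\sin(\pi k_iy_i)$ and the $B_k$ are independent Brownian motions.
We take $\beta>d/2-1$, so that point values exist.
The numbers $\epsilon$, $\beta$ and $T$ are known.
The non-random initial value $\xi$ is unknown, and so is $\theta=(\theta_0,\dots,\theta_d)$.
The latter lies in a compact convex set $\Theta\subset\mathbb R\times(0,\infty)^d$ with
non-empty interior. The data are
\[
X_{t_i}(j/M),\qquad t_i=iT/N,\quad 1\le i\le N,\quad j\in\{1,\dots,M-1\}^d .
\]
Limits are taken as $\epsilon\to0$, $M$ and $N$ may depend on $\epsilon$, and
$L=\log(1/\epsilon)$.

For inference from grid data at a fixed noise level, see Bibinger and Trabs (2020),
Hildebrandt and Trabs (2021) and, in several dimensions, Bossert (2024).
Kaino and Uchida (2020) let the noise level tend to zero in a one-dimensional model with
advection. They estimated the reaction coefficient at rate $\epsilon$ by replacing the first
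coordinate process with a Riemann sum, under conditions that force $M\epsilon^2\to\infty$.
Tonaki, Kaino and Uchida (2022, 2024, 2026) developed this approach in two dimensions.
The central limit theorem of their 2024 paper also needs $M$ to grow like a power of
$1/\epsilon$. We ask how many sensors are really needed, and what is lost with fewer.

The obstacle is the initial value. On the grid, infinitely many high modes coincide with a
given low mode, and their unknown amplitudes do not shrink with $\epsilon$.
Waiting until they fall below the noise level takes a time of order $L/M^2$.
We show that the true cost is the much shorter \emph{dead time}
\begin{equation}\label{dead}
T_\epsilon(\theta)=\frac{\kappa_d\,L^{1-2/d}}{M^2(\theta_1\cdots\theta_d)^{1/d}},\qquad
\kappa_d=\frac1{4\pi^2}\Big(\frac{2d}{\pi(d-2)}\Big)^{1-\frac2d}
\Big(\frac{d\,\omega_d}{2}\,\mathrm{Beta}\Big(\frac{d-2}4,\frac12\Big)\Big)^{\frac2d},
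\end{equation}
where $\omega_d$ is the volume of the unit ball.
Put $\bar T_\epsilon=\max_\Theta T_\epsilon$.
Suppose that $N/L^2\to\infty$, and that $\xi$ lies in a Sobolev ball and excites $d+1$
suitable modes. Our results are the following.
\begin{itemize}
\item If $\limsup T/\bar T_\epsilon<1$, the minimax risk is
$\epsilon^{(1+o(1))\alpha_d(T/\bar T_\epsilon)}$ for an explicit function $\alpha_d<1$
(Theorem \ref{t1}). On a fixed grid no power of $\epsilon$ is attainable, however large $N$ is.
\item If $T_\epsilon\to T_0$ and $0<T_0<T$ on $\Theta$, there is an asymptotically normal
estimator with rate $\epsilon$. Its information is the usual small-noise information of all
coordinate processes, integrated over $[T_0,T]$ instead of $[0,T]$ (Theorem \ref{t2}).
\item If moreover the noise and the initial value are smooth enough, then for almost every
$\theta$ no estimator can recover the information in $[0,T_0]$ (Theorem \ref{t3}).
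\end{itemize}
We do not treat advection, non-uniform grids or the boundary case $T/\bar T_\epsilon\to1$.

The closest deterministic results that we know are those of Katz, Giordano and Batenkov (2024)
and Katz, Batenkov and Giordano (2025), on condition numbers for recovering eigenvalues of a
reaction--diffusion equation by exponential fitting, and those of Brown and Grabovsky (2024),
on the exact exponent for extrapolating a completely monotone function.

Several ideas in the proofs are classical. Removing modes by means of an entire function goes
back to Schwartz (1943) and Fattorini and Russell (1971). Here the reciprocals of the aliased
eigenvalues are not summable, so only some modes can be removed and the others must be damped.
This leads to a constrained equilibrium problem, of the kind introduced for polynomials by
Rakhmanov (1996) and applied to conjugate gradients by Beckermann and Kuijlaars (2001).
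We solve our problem explicitly by superposing unconstrained solutions, in the spirit of Buyarov
and Rakhmanov (1999). We then replace its Riesz measure by unit masses, as in multiplier
constructions (Koosis, 1992). The resulting entire functions give the upper bounds, and their
reciprocals give the least favourable initial values.

Section 2 defines the estimators and states the theorems. Section 3 evaluates the formulas for
$d=3$ and $d=4$. The proofs are in Section 4.

\section{Estimation of $\theta_0,\theta_1,\dots,\theta_d$}

Let $\dot\lambda_k=(-1,\pi^2k_1^2,\dots,\pi^2k_d^2)^\top$ and
$\lambda_k=\lambda_k(\theta)=\dot\lambda_k^\top\theta$.
The solution of (\ref{spde}) is $X_t=\sum_kx_k(t)e_k$, with coordinate processes
\[
dx_k(t)=-\lambda_kx_k(t)\,dt+\epsilon|k|^{-\beta}dB_k(t),\qquad
x_k(0)=\xi_k=\langle\xi,e_k\rangle .
\]
For $l\in\{1,\dots,M-1\}^d$, let $\mathcal K_l$ be the set of $k\in\mathbb N^d$ such that
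$k_i\equiv\pm l_i \pmod{2M}$ for each $i$.
For such $k$ we have $e_k=\sigma_ke_l$ on the grid, with $\sigma_k=\pm1$.
By discrete orthogonality (see Hildebrandt (2020) for $d=1$), the approximate coordinate
process is
\begin{gather*}
\hat x_l(t)=M^{-d}\sum_jX_t(j/M)e_l(j/M)=\sum_{k\in\mathcal K_l}\sigma_kx_k(t)
=u_l(t;\theta,\xi)+\epsilon Z_l^\theta(t),\\
u_l(t;\theta,\xi)=\sum_{k\in\mathcal K_l}\sigma_k\xi_ke^{-\lambda_kt}.
\end{gather*}
The process $Z_l^\theta$ is centred Gaussian, with variance at most
$C\sum_k|k|^{-2\beta-2}<\infty$. The values $\hat x_l(t_i)$ determine the data.

Fix $s\ge0$ and put $\|\xi\|_s^2=\sum_k|k|^{2s}\xi_k^2$.
Fix a set $\mathcal E\subset\mathbb N^d$ of $d+1$ indices whose vectors $\dot\lambda_l$ are
linearly independent, and a number $R>\|\sum_{l\in\mathcal E}e_l\|_s$. We assume the following.

\medskip
\noindent[A1] $\xi$ belongs to
$\Xi=\{\xi:\ \|\xi\|_s\le R,\ |\xi_l|\ge1/R\text{ for }l\in\mathcal E\}$.

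\noindent[A2] $\mathcal E\subset\{1,\dots,M-1\}^d$ and $N/L^2\to\infty$.

\subsection{Windows shorter than the dead time}

For $0<\gamma\le\pi/2$, set
\[
U_\pm(\gamma)=\frac d2\int_0^\gamma
\Big(\frac{\cos^2\vartheta-\cos^2\gamma}{2\cos\vartheta}\Big)^{\frac d2-1}
(\cos\vartheta)^{\pm1}d\vartheta,\qquad
V(\gamma)=2U_-(\gamma)\Big(\frac\pi2U_+(\gamma)\Big)^{\frac2d-1}.
\]
We check in Section 4.2 that $V$ increases continuously from $0$, and that
\begin{equation}\label{alpha}
\alpha_d\Big(\frac{V(\gamma)}{V(\pi/2)}\Big)
=\frac2\pi\Big(\gamma+\frac{d-2}{d}\,\frac{U_-(\gamma)}{U_+(\gamma)}\sin\gamma\cos\gamma\Big)
\end{equation}
defines a continuous function on $(0,1]$, with $\alpha_d<1$ on $(0,1)$ and $\alpha_d(1)=1$. Put
\[
w(\theta)=\frac{\omega_d}{(2\pi M)^d\sqrt{\theta_1\cdots\theta_d}},\qquad \bar w=\max_\Theta w .
\]
Evaluating the beta integrals $U_\pm(\pi/2)$ shows that (\ref{dead}) reads
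$T_\epsilon(\theta)=V(\pi/2)w(\theta)^{2/d}L^{1-2/d}$.

Let $\|f\|_N^2=N^{-1}\sum_{i=1}^Nf(t_i)^2$. Let $(\hat\theta,\hat\xi)$ be a measurable
minimiser over $\Theta\times\Xi$ of the contrast function
\[
\sum_{l\in\mathcal E}\|\hat x_l-u_l(\cdot\,;\theta,\xi)\|_N^2 .
\]
It exists because $\Xi$ is compact, and the contrast continuous, under coordinatewise
convergence. Write
$\mathcal R_\epsilon=\inf_{\tilde\theta}\sup_{\Theta\times\Xi}E_{\theta,\xi}|\tilde\theta-\theta|$
for the minimax risk.

\begin{theorem}\label{t1}
Assume [A1], [A2] and $\limsup T/\bar T_\epsilon<1$. Then
\[
-\log\mathcal R_\epsilon\sim L\,\alpha_d(T/\bar T_\epsilon),
\]
and the maximal risk of $\hat\theta$ satisfies the same relation.
So does the minimax risk for $\theta_0$ alone, even if the estimators may use
$\theta_1,\dots,\theta_d$.
In particular, if $M^d=o(L^{d/2-1})$, for example if $M$ is fixed, then
\begin{equation}\label{fixed}
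-\log\mathcal R_\epsilon\sim\frac{d-1}{d}
\left(\frac{(8TL/\pi)^{d/2}}{d\,\mathrm{Beta}(d/2,1/2)\,\bar w}\right)^{1/(d-1)} .
\end{equation}
\end{theorem}

\subsection{Windows longer than the dead time}

\noindent[A3] $L^{1-2/d}/M^2\to\tau\in[0,\infty)$, and
$T_0(\theta)=\lim T_\epsilon(\theta)$ satisfies $\max_\Theta T_0<T$.

\medskip
Under [A3], $M\to\infty$. Let $\Lambda_l(\theta)$ be the multiset
$\{\lambda_k-\lambda_l:k\in\mathcal K_l\setminus\{l\}\}$, and write $x_-=\max(-x,0)$.
The following filter suppresses the aliased modes, and acts on low frequencies as a delay by
$T_0$.

\begin{lemma}\label{filter}
Assume [A3] and fix $l$. There are entire functions $F_{l,\theta}$, depending on $\epsilon$ and
real on $\mathbb R$, such that for small $\epsilon$ and uniformly in $\theta\in\Theta$:
\begin{itemize}
\item[(a)] $|F_{l,\theta}(z)|\le C(1+|z|)^C\exp\{(T_0(\theta)+o(1))(\re z)_-\}$ on $\mathbb C$;
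\item[(b)] $|F_{l,\theta}(x)|\le\epsilon/L$ for $x\in\Lambda_l(\theta)\cap[0,L^2]$;
\item[(c)] $F_{l,\theta}(z)\to e^{-T_0(\theta)z}$ locally uniformly.
\end{itemize}
\end{lemma}

Take $J\ge3$ with $\mathcal E\subset\{1,\dots,J\}^d$. Let
$\chi(u)=\exp\{-[J(u-\frac1J)(1-\frac1J-u)]^{-1}\}$ on $(\frac1J,1-\frac1J)$, and $\chi=0$
elsewhere. With $T_0=T_0(\theta)$ and $\lambda_l=\lambda_l(\theta)$, put
\[
\chi_\theta(t)=\chi\Big(\frac{t-T_0}{T-T_0}\Big),\qquad
\psi_{l,\theta}(t)=\frac{|l|^\beta\chi_\theta(t)e^{-2\lambda_lt}}
{\big(\int\chi_\theta(u)^2e^{-2\lambda_lu}du\big)^{1/2}} .
\]
Define $g_{l,\theta}$ by its Laplace transform
\begin{equation}\label{G}
G_{l,\theta}(z)=\int g_{l,\theta}(t)e^{-zt}dt
=F_{l,\theta}(z)e^{T_0z}\int\psi_{l,\theta}'(t)e^{-zt}dt,
\end{equation}
and set
\[
Y_l(\theta)=\frac TN\sum_{i=1}^Ng_{l,\theta}(t_i)e^{\lambda_l(\theta)t_i}\hat x_l(t_i).
\]
Let $\check\theta_J$ minimise $\sum_{l\in\{1,\dots,J\}^d}Y_l(\theta)^2$ over a finite
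$\epsilon^2$-net of $\Theta$. Finally, let
\[
I(\theta,\xi)=\sum_{k\in\mathbb N^d}|k|^{2\beta}\xi_k^2\,\dot\lambda_k\dot\lambda_k^\top
\int_{T_0(\theta)}^Te^{-2\lambda_k(\theta)t}dt .
\]

\begin{theorem}\label{t2}
Assume [A1]--[A3]. If $\tau=0$, assume also $s\ge\beta+1$.
If $J=J_\epsilon\to\infty$ slowly enough, then for all true values
$\theta^*\in\mathrm{Int}(\Theta)$ and $\xi\in\Xi$,
\[
\epsilon^{-1}(\check\theta_J-\theta^*)\stackrel d\longrightarrow N\big(0,I(\theta^*,\xi)^{-1}\big).
\]
If $\tau>0$, the convergence is uniform in $\xi$ and locally uniform in $\theta^*$.
\end{theorem}

Call $\theta$ \emph{Diophantine} if $|\sum_{i=1}^d\theta_ij_i|\ge c|j|^{-d}$ for some $c>0$ and
all $j\in\mathbb Z^d\setminus\{0\}$.
By the Borel--Cantelli lemma, almost every $\theta$ is Diophantine.

\begin{theorem}\label{t3}
Assume [A1]--[A3], $\tau>0$, $\beta>d/2+1$ and $s\ge\beta+1$.
Let $(\theta^*,\xi^*)$ be an interior point of $\Theta\times\Xi$, for the norm $\|\cdot\|_s$,
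with $\theta^*$ Diophantine.
Let $\ell\ge0$ be a bounded loss function with symmetric convex sublevel sets.
Then for every neighbourhood $\mathcal V$ of $(\theta^*,\xi^*)$,
\[
\liminf_{\epsilon\to0}\ \inf_{\tilde\theta}\ \sup_{(\theta,\xi)\in\mathcal V}
E_{\theta,\xi}\,\ell\big(\epsilon^{-1}(\tilde\theta-\theta)\big)
\ge\int\ell\,dN\big(0,I(\theta^*,\xi^*)^{-1}\big).
\]
\end{theorem}

\section{Examples}

\subsection{Example 1: $d=3$}
Here $\kappa_3\approx0.323$. Let $\underline\theta=\min_\Theta(\theta_1\theta_2\theta_3)^{1/3}$.
The threshold for rate $\epsilon$ lies at
\[
M^3=\Big(\frac{\kappa_3}{\underline\theta\,T}\Big)^{3/2}\sqrt{\log(1/\epsilon)} .
\]
For fixed $M$, formula (\ref{fixed}) becomes
$-\log\mathcal R_\epsilon\sim\frac43\sqrt\pi\,(8\underline\theta\,TM^2L/\pi)^{3/4}$.

\subsection{Example 2: $d=4$}
Here $\kappa_4=1/(2\pi)$, $U_-=\gamma-\sin\gamma\cos\gamma$ and
$U_+=\frac12(\gamma+\sin\gamma\cos\gamma)-\gamma\cos^2\gamma$.
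Take $\gamma=\pi/4$. If $T/\bar T_\epsilon\to(\pi-2)/(2\sqrt\pi)\approx0.322$, then
$\mathcal R_\epsilon=\epsilon^{1-1/\pi+o(1)}$.

\section{Proofs}

Constants $c,C>0$ do not depend on $\epsilon$, $M$ or $N$. They may depend on quantities that
are held fixed, such as $l$, $J$ and a small number $\eta>0$. We take $\epsilon$ small.
For a measure $\nu$ on $[0,\infty)$ we write $\nu(x)=\nu([0,x])$.
For a multiset $S$, $n_S(x)$ is the number of its points in $[0,x]$.

\subsection{Preliminaries}

Let $w\asymp M^{-d}$ and $n(x)=wx^{d/2}$. Call a multiset $\Lambda$ \emph{$w$-regular} if
\begin{equation}\label{weyl}
\min\Lambda\ge cM^2,\qquad |n_\Lambda(x)-n(x)|\le C(1+n(x))^{1-1/d}\quad(x\ge0).
\end{equation}
For fixed $l$, the multiset $\Lambda_l(\theta)$ is $w(\theta)$-regular, uniformly in $\theta$.
Indeed, each unit cell of the positive orthant contains exactly one point $k/M$ with
$k\in\mathcal K_l$. So the number of these points in an ellipsoid is compared with its volume in
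the usual way. Also $\lambda_k-\lambda_l\asymp|k|^2\ge M^2$ for $k\in\mathcal K_l\setminus\{l\}$.

A bounded shift to the right preserves regularity. Adjoining the points $x>0$ with
$(\bar w-w)x^{d/2}\in\mathbb N$ makes a $w$-regular multiset $\bar w$-regular when $w\le\bar w$.
If $\theta$ is Diophantine, the points of $\Lambda_l(\theta)$ are simple, and any two of them
satisfy
\begin{equation}\label{sep}
|x-x'|\ge c(x+x')^{-d}.
\end{equation}

For non-random functions $u=(u_l)$, let $Q_{\theta,u}$ be the law of
$(u_l(t_i)+\epsilon Z_l^\theta(t_i))_{l,i}$.

\begin{lemma}\label{kl}
Suppose that $\beta>d/2+1$, or that $\theta,\tilde\theta\in\Theta$ differ only in $\theta_0$.
If $f_l=u_l-\tilde u_l\in H^1(0,T)$ and $f_l(0)=0$ for all $l$, then
\[
\mathrm{KL}(Q_{\theta,u}\,\|\,Q_{\tilde\theta,\tilde u})
\le CM^C\Big(\epsilon^{-2}\max_l\|f_l'\|_{L^2}^2+|\theta-\tilde\theta|^2\Big).
\]
\end{lemma}

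\noindent{Proof.}
Use the same Brownian motions for both parameters, and put
$h_l=f_l/\epsilon+Z_l^\theta-Z_l^{\tilde\theta}$.
The kernels $e^{-\lambda_k(\theta)t}-e^{-\lambda_k(\tilde\theta)t}$ vanish at $0$, and their
derivatives have $L^2$ norm at most $C|\lambda_k(\theta)-\lambda_k(\tilde\theta)|/|k|$.
Hence $h_l$ is adapted and absolutely continuous, $h_l(0)=0$, and
\[
\mathrm{Var}\,h_l'(t)\le C\sum_k|k|^{-2\beta-2}|\lambda_k(\theta)-\lambda_k(\tilde\theta)|^2
\le C|\theta-\tilde\theta|^2 .
\]
Give each $B_l$, $l\in\{1,\dots,M-1\}^d$, the drift
$|l|^\beta(h_l'+\lambda_l(\tilde\theta)h_l)$.
This turns $\tilde u_l+\epsilon Z_l^{\tilde\theta}$ into $u_l+\epsilon Z_l^\theta$.
The law of a Brownian motion with an adapted drift $\varphi$ has relative entropy at most
$\frac12E\int|\varphi|^2dt$ with respect to Wiener measure (Lehec, 2013).
Apply this conditionally on the other $B_k$, and use the data processing inequality.
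\qed

\begin{lemma}\label{pot}
Let $P\ge2$ and $H\ge1$. Let $\nu$ be a measure on $[0,\infty)$ with density at most $P$, and
let $S\subset[1/P,\infty)$ satisfy $|n_S-\nu|\le H$. Then the improper integral
$D(z)=\int_0^\infty\log|1-z/x|\,d(n_S-\nu)(x)$ satisfies
\[
D(z)\le CH\log(P+|z|)\qquad(z\in\mathbb C).
\]
If $0<\rho\le1/P$ and $\mathrm{dist}(z,S)\ge\rho$, then also
$D(z)\ge-CH\log((P+|z|)/\rho)$.
\end{lemma}

\noindent{Proof.}
Replace $\log|1-z/x|$ by $\varphi(x)=\log\max(|x-z|,\rho)-\log\max(x,\rho)$.
This changes the $\nu$-integral by at most $3P\rho\le3$.
It does not decrease the sum over $S$, and leaves that sum unchanged if
$\mathrm{dist}(z,S)\ge\rho$.
The function $\varphi$ vanishes at infinity and has total variation at most
$C\log((P+|z|)/\rho)$. Integrate by parts, taking $\rho=1/P$ for the upper bound.
\qed

\subsection{An extremal subharmonic function}

The function $U_-$ is strictly increasing. The ratio $U_-/U_+$ is the mean of
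$\cos^{-2}\vartheta$ under the density proportional to
$(\cos^2\vartheta-\cos^2\gamma)_+^{d/2-1}\cos^{2-d/2}\vartheta$.
This family has monotone likelihood ratio, so $U_-/U_+$ is non-decreasing.
Thus $V$, a multiple of $U_-^{2/d}(U_-/U_+)^{1-2/d}$, is strictly increasing.
It is finite and continuous up to $\pi/2$ because $d\ge3$. As $\gamma\to0$,
\begin{equation}\label{small}
U_\pm(\gamma)\sim d\,2^{-d/2-1}\mathrm{Beta}(\tfrac d2,\tfrac12)\gamma^{d-1},\qquad
\alpha_d\Big(\frac{V(\gamma)}{V(\pi/2)}\Big)\sim\frac{4(d-1)}{\pi d}\gamma .
\end{equation}
In particular $\alpha_d(\varrho)\sim c\varrho^{d/(2d-2)}$ as $\varrho\to0$. Therefore
\begin{equation}\label{uc}
\alpha_d(\varrho')/\alpha_d(\varrho)\to1\quad\text{as }\varrho'/\varrho\to1,
\text{ uniformly on }(0,1].
\end{equation}

\begin{lemma}\label{ext}
Let $w,L_*>0$, $0<\gamma\le\pi/2$ and $T_*=V(\gamma)w^{2/d}L_*^{1-2/d}$.
Define $A$ by $L_*=\frac\pi2wA^{d/2}U_+(\gamma)$, and put $a=\frac A2\sin^2\gamma$ and
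$b=A\cos\gamma$. There is a continuous subharmonic function $v\ge0$ on $\mathbb C$, with
$v(\bar z)=v(z)$, that has the following properties.
\begin{itemize}
\item[(a)] Its Riesz measure $\Delta v/2\pi$ consists of a measure $\nu$ on $[0,\infty)$ and
two copies of a measure $\mu$, placed on the rays $\pm i[b,\infty)$.
We have $\mu'\le T_*/2\pi$, $\nu'=n'$ on $[0,a]$, and
\[
\nu'(x)\le\min\Big\{n'(a),\ L_*\big((x-a)(x+A)\big)^{-1/2}\Big\}\qquad(x>a).
\]
\item[(b)] $v$ is non-increasing on $[0,\infty)$ and vanishes on $[a,\infty)$.
On the imaginary axis $v\le L_*$, with equality exactly on the rays.
Moreover $|v(z)-T_*(\re z)_-|\le3L_*$ on $\mathbb C$.
\item[(c)] $\Psi:=v(0)=L_*\,\alpha_d(V(\gamma)/V(\pi/2))$.
\item[(d)] If $\gamma=\pi/2$, then $2\int y^{-1}d\nu(y)=T_*$ and
$\int\log\big|\frac{y-x}{y+x}\big|\,d\nu(y)=v(x)-L_*$ for $x\ge0$.
\end{itemize}
\end{lemma}

Parts (b) and (c) show that $\alpha_d<1$ on $(0,1)$.

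\medskip
\noindent{Proof.}
Let $\Omega$ be the plane without the two rays. With principal branches, put
\[
p=\sqrt{z^2+b^2}+z,\qquad q=\sqrt{z^2+b^2}-z,\qquad\text{so that } pq=b^2 .
\]
If $b>0$, then $p$ maps $\Omega$ conformally onto the right half-plane.
If $b=0$, then $(p,q)=(2z,0)$ for $\re z>0$ and $(p,q)=(0,-2z)$ for $\re z<0$.
In both cases $p$ maps $[0,a]$ onto $[b,A]$.

The function $h(u)=n'((u-b^2/u)/2)$ increases on $[b,A]$ from $h(b)=0$. Define
\[
m(r)=r\int_b^r\frac{h'(u)\,du}{\sqrt{r^2-u^2}}\qquad(b<r\le A).
\]
It is positive, and it is bounded because $h'(u)=O((u-b)^{-1/2})$. For $0<r<r'$,
\[
\int_r^{r'}\frac{u\,du}{\sqrt{(r'^2-u^2)(u^2-r^2)}}=\frac\pi2,\qquad
\int_r^{r'}\frac{du}{u\sqrt{(r'^2-u^2)(u^2-r^2)}}=\frac\pi{2rr'} .
\]
Fubini's theorem and the substitution $u=A\cos\vartheta$ therefore give
\begin{gather}
\frac2\pi\int_b^u\frac{m(r)\,dr}{\sqrt{u^2-r^2}}=h(u),\label{abel}\\
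\int_b^Am\,dr=\int_b^A\frac{h(u)u\,du}{\sqrt{A^2-u^2}}=\frac{2L_*}\pi,\qquad
\int_b^A\frac mr\,dr=\int_b^A\frac{Ah(u)\,du}{u\sqrt{A^2-u^2}}=\frac{T_*}2 .\label{mass}
\end{gather}
In the last step we used $T_*=2wA^{d/2-1}U_-(\gamma)$.

For $z\in\Omega$ with $p\notin[r,\infty)$, set
\[
\Phi_r(z)=\arccos\frac pr+\frac{q\sqrt{r^2-p^2}}{r^2},\qquad\text{so that}\qquad
\Phi_r'(z)=-\frac2{\sqrt{r^2-p^2}} .
\]
Both terms of $\Phi_r$ have non-negative real part. The function $\re\Phi_r$ extends
continuously to $\mathbb C$, with value $0$ on the real half-line $\{p\ge r\}$ and value $\pi/2$
on the rays. Its Riesz measure is $1/2\pi$ times the jump of its normal derivative.
On the half-line, the density is $\frac2\pi(p^2-r^2)^{-1/2}$. At a point $iy$ of a ray, it is
\[
\frac1\pi\Big((r^2+p_-^2)^{-1/2}-(r^2+p_+^2)^{-1/2}\Big)\in\Big[0,\frac1{\pi r}\Big],
\qquad p_\pm=|y|\pm\sqrt{y^2-b^2}.
\]
Put $\Phi=\int_b^Am(r)\Phi_r\,dr$ and $v=\re\Phi$. Then $v$ is subharmonic, and
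\[
\nu'(x)=\frac2\pi\int_b^{p(x)\wedge A}\frac{m(r)\,dr}{\sqrt{p(x)^2-r^2}} .
\]
Part (a) follows from (\ref{abel}), (\ref{mass}) and the inequality
$p(x)^2-A^2\ge(x-a)(x+A)$ for $x>a$.

We turn to (b). We have $\Phi_r'(x)<0$ for real $x$ with $p<r$.
For $0<y<b$ we have $\partial_y\re\Phi_r(iy)=2\im(r^2-p^2)^{-1/2}>0$.
Further, $|\sqrt{r^2-p^2}-r|\le|p|$ and $|\re q-2(\re z)_-|\le b$. Hence
$|\re\Phi_r-2(\re z)_-/r|\le\pi/2+2$. Integrating against $m$ and using (\ref{mass}) gives (b).

Part (c) is clear if $b=0$. Let $b>0$ and consider
\[
\tilde v=v-\tfrac2d\,(x\partial_x+y\partial_y)v=\re\big(\Phi-\tfrac2d\,z\Phi'\big).
\]
In $\Omega\setminus[a,\infty)$, the distribution $\Delta v$ equals
$2\pi n'(x)1_{x>0}\,\delta(y)$, which is homogeneous of degree $d/2-2$.
So $\tilde v$ is harmonic there.
Since $m$ is bounded, $\Phi'$ is bounded and has continuous one-sided boundary values.
These are imaginary on $[a,\infty)$ and real on the rays.
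Hence $\tilde v(0)=v(0)$, $\tilde v=0$ on $[a,\infty)$, and $\tilde v=L_*$ on the rays.
Also $z\Phi'-T_*q/2=(q-p)\int m(r)(r^2-p^2)^{-1/2}dr-T_*q/2$ is bounded in $z$, by (\ref{mass}).
It follows that
\[
\tilde v-\frac{2L_*}\pi\re\arccos\frac pA
-\Big(1-\frac2d\Big)\frac{T_*}{2A}\re\big(q\sqrt{A^2-p^2}\big)
\]
is bounded and harmonic in $\Omega\setminus[a,\infty)$, and vanishes at every finite boundary
point. So it is zero. Evaluate it at $z=0$, where $p=q=b$, and use
$T_*A=4L_*U_-/(\pi U_+)$. This gives (c).

Finally let $\gamma=\pi/2$. The first identity in (d) follows from the formula for $\nu'$ and
(\ref{mass}). The function $v-L_*$ is bounded and subharmonic in the right half-plane and
vanishes on its boundary. It is therefore minus the Green potential of $\nu$, which is the
second identity.
\qed

\subsection{Discretisation}

We use Lemma \ref{ext} with $w\asymp M^{-d}$, $L_*\asymp L$, and either $T_*\asymp1$ or
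$\gamma=\pi/2$. By (\ref{small}), $a\asymp A\gamma^2$ and $n(a)\asymp\Psi\asymp L\gamma$.
If $T_*\asymp1$, then $\gamma^{2(d-1)/d}\asymp V(\gamma)\ge cL^{2/d-1}$.
So in both cases $\Psi\ge c\sqrt L$, and
\begin{equation}\label{sizes}
H:=\Psi^{1-1/d}=o(\Psi/\log L),\qquad \nu'\le CL,\qquad
\nu'(x)\le\frac{Cn(a)}{\sqrt{ax}}\quad(x\ge2a).
\end{equation}

\begin{lemma}\label{atoms}
Let $\Lambda$ be $w$-regular. There are multisets
$S^+\supset(\Lambda\cap[0,a])\cup\{a\}$ and $S^-\subset\Lambda$, both contained in
$[cM^2,\infty)$, such that
\[
|n_{S^\pm}(x)-\nu(x)|\le C(1+n(x\wedge a))^{1-1/d}\le CH\qquad(x\ge0).
\]
\end{lemma}

\noindent{Proof.}
Take $S^+=(\Lambda\cap[0,a])\cup\{a\}\cup\{x>a:\nu(x)\in\mathbb N\}$.
For $S^-$ we first show that, for $0\le y\le x$,
\begin{equation}\label{dom}
n_\Lambda(x)-n_\Lambda(y)\ge\nu(x)-\nu(y)-C(1+n(x\wedge a))^{1-1/d}.
\end{equation}
For $x\le K_0a$, with $K_0$ any constant, this follows from (\ref{weyl}) and $\nu'\le n'$.
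By (\ref{weyl}) there is a constant $h$ such that each cell
$\{x:jh<n(x)^{1/d}\le(j+1)h\}$, $j\ge1$, contains at least $(jh)^{d-1}$ points of $\Lambda$.
By (\ref{sizes}), the part of a cell beyond $2a$ has $\nu$-mass at most $Cn(a)^{1-1/d}$.
So if $K_0$ is large, each cell beyond $K_0a$ has more points of $\Lambda$ than $\nu$-mass.
Split $(y,x]$ into its part below $K_0a$, whole cells, and at most two partial cells.
This proves (\ref{dom}).

Now go through $\Lambda$ in increasing order. Put a point $x$ in $S^-$ if the number of chosen
points, including $x$, is then at most $\nu(x)$. Clearly $n_{S^-}\le\nu$.
Given $x$, let $y\le x$ be the last rejected point, or $0$ if there is none.
Then $n_{S^-}(x)\ge\nu(y)-1+n_\Lambda(x)-n_\Lambda(y)$, and (\ref{dom}) finishes the proof.
\qed

\noindent\emph{The case $T_*\asymp1$.}
There is a real number $c_*$ such that
\[
v(z)=\Psi+c_*\re z+\int\log|1+z^2/y^2|\,d\mu(y)+\int\log|1-z/x|\,d\nu(x).
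\]
Indeed, $v$ minus the two integrals is harmonic, symmetric and $O(|z|\log|z|)$ at infinity.
Define $y_j$ by $\mu(y_j)=j$. The points $0,y_1,y_2,\dots$ are at least $2\pi/T_*$ apart.
For $S=S^\pm$, put
\[
F_S(z)=e^{\Psi+c_*z}\prod_{j\ge1}\Big(1+\frac{z^2}{y_j^2}\Big)\prod_{x\in S}\Big(1-\frac zx\Big).
\]
Lemma \ref{pot}, applied to $\nu$ at $z$ and to $\mu$ at $\pm iz$, gives
\begin{equation}\label{F}
e^{v(z)}(L+|z|)^{-CH}\le|F_S(z)|\le e^{v(z)}(L+|z|)^{CH}.
\end{equation}
The upper bound holds everywhere. The lower bound holds at distance at least
$(L+|z|)^{-d-1}$ from the zeros.
If $\zeta$ is a zero, the same statements hold for $F_S(z)/(1-z/\zeta)$ and its own zeros,
because a counting function changes by only one.

To absorb the powers in (\ref{F}), let
\[
\phi(z)=\Big(\frac{1-e^{-\eta Tz/P}}{\eta Tz/P}\Big)^P,\qquad P=\lceil C'H\rceil=o(L).
\]
Then $\phi(0)=1$ and $|\phi(z)|\le e^{\eta T(\re z)_-}(2L/(L+|z|))^P$.
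Given constants $C$ and $K$, we can thus choose $C'$ so that
\begin{equation}\label{mult}
(L+|z|)^{CH}|\phi(z)|\le e^{o(\Psi)}(1+|z|)^{-K}e^{\eta T(\re z)_-}.
\end{equation}
Below, $K$ is a large constant depending on $d$ and $s$.

\medskip
\noindent\emph{The case $\gamma=\pi/2$.}
Now $a\asymp M^2L^{2/d}$ and $H\asymp L^{1-1/d}$.
For $S=S^\pm$, Lemmas \ref{ext}(d) and \ref{atoms} give
\begin{equation}\label{delay}
\Big|2\sum_{x\in S}\frac1x-T_*\Big|\le2\int_0^\infty\frac{|n_S(x)-\nu(x)|}{x^2}\,dx
\le\frac{CL^{1-3/d}\log L}{M^2}.
\end{equation}
Here we used $n_S=0$ and $\nu=n$ below $cM^2$. The right side tends to $0$ under [A3].
Let $\mathcal B_S(z)=\prod_{x\in S}\frac{x-z}{x+z}$.
Apply Lemma \ref{pot} at $x$ and at $-x$, and use Lemma \ref{ext}(b),(d). For $x\le L^2$ we get
\begin{equation}\label{bl}
|\mathcal B_{S^+}(x)|\le e^{-L_*+CH\log L}\quad(x\in\Lambda),\qquad
|\mathcal B_{S^-\setminus\{x\}}(x)|\ge e^{-L_*-CH\log L}\quad(x\in S^-).
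\end{equation}
The second bound assumes that $\Lambda$ satisfies (\ref{sep}).

\subsection{Proof of Theorem \ref{t1}}

Put $\Psi_0=L\alpha_d(T/\bar T_\epsilon)$ and fix a small $\eta>0$.
Each value of $\Psi$ that occurs in this proof is of order $\Psi_0$, for fixed $\eta$.

\medskip
\noindent\emph{Upper bound.}
Let $(\theta,\xi)$ be the true value and put
$f_l=u_l(\cdot\,;\theta,\xi)-u_l(\cdot\,;\hat\theta,\hat\xi)$.
Jensen's inequality gives $E\exp(c\|Z_l^\theta\|_N^2)\le C$.
So outside an event of probability $Ce^{-cL^2}$ we have $\|Z_l^\theta\|_N\le L$ for all
$l\in\mathcal E$, and then $\|f_l\|_N\le C\epsilon L$ by minimality.

The $f_l$ are holomorphic and locally bounded in $\re t>0$, uniformly in the parameters.
By Bernstein's approximation theorem, there is a polynomial $\Pi$ of degree $O(L)$ with
$|f_l-\Pi|\le\epsilon$ on $[\eta T,T]$.
In $L^2(\eta T,T)$ we have $\|\Pi\|\le C(\|f_l\|_N+\epsilon)+(T/N)\|\Pi'\|$, and
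$\|\Pi'\|\le CL^2\|\Pi\|$ by the $L^2$ Markov inequality. With [A2] this gives
\begin{equation}\label{fit}
\|f_l\|_{L^2(\eta T,T)}\le C\epsilon L\qquad(l\in\mathcal E).
\end{equation}

Fix $l\in\mathcal E$. What follows is symmetric in the two parameter values, so we may assume
$\delta=\lambda_l(\hat\theta)-\lambda_l(\theta)\ge0$.
For $k\in\mathcal K_l\setminus\{l\}$, put $z_k=\lambda_k(\theta)-\lambda_l(\theta)$ and
$\hat z_k=\lambda_k(\hat\theta)-\lambda_l(\theta)$.
Then $|1-\hat z_k/z_k|\le C|\hat\theta-\theta|$, and
\begin{equation}\label{series}
e^{\lambda_l(\theta)t}f_l(t)=\xi_l-\hat\xi_le^{-\delta t}
+\sum_{k\in\mathcal K_l\setminus\{l\}}\sigma_k\big(\xi_ke^{-z_kt}-\hat\xi_ke^{-\hat z_kt}\big).
\end{equation}
Enlarge $\{z_k\}$ and $\{\hat z_k\}$ to $\bar w$-regular multisets.
Let $F_1$ be the function $F_{S^+}$ for the first, with $(L_*,T_*)=((1-\eta)L,(1-3\eta)T)$.
Let $F_2$ be that for the second, with $(L_*,T_*)=(\eta L,\eta T)$.
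The corresponding values of $V(\gamma)/V(\pi/2)$ are
$(1-3\eta)(1-\eta)^{2/d-1}T/\bar T_\epsilon$ and $\eta^{2/d}T/\bar T_\epsilon$.
Both are less than $1$, so the functions exist. Write $a_1,\Psi_1$ and $a_2,\Psi_2$ for their
parameters, and set
\[
G(z)=(z-\delta)F_1(z)F_2(z)\phi(z)e^{-\eta Tz}.
\]
By Lemma \ref{ext}(b), (\ref{F}), (\ref{mult}) and the Paley--Wiener theorem,
\[
G(z)=\int_{\eta T}^Tg(t)e^{-zt}dt,\qquad \|g\|_{L^2}\le e^{L+o(\Psi_0)} .
\]

We evaluate $G$ at the exponents in (\ref{series}).
First, $G(0)=-\delta e^{\Psi_1+\Psi_2}$ and $G(\delta)=0$.
Next, $|G(x)|\le e^{\Psi_2+o(\Psi_0)}x^{-K}$ for $x>a_1$.
The function $G$ vanishes at the $z_k\le a_1$ and at the $\hat z_k\le a_2$.
There remain the $\hat z_k\in(a_2,a_1]$. For these, $\zeta=z_k\wedge a_1$ is a zero of $F_1$
with $|1-\hat z_k/\zeta|\le C|\hat\theta-\theta|$.
Applying (\ref{F}) to $F_1(z)/(1-z/\zeta)$ and to $F_2$ gives
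\[
|G(\hat z_k)|\le|\hat\theta-\theta|\,e^{\Psi_1+o(\Psi_0)}\hat z_k^{-K}.
\]
Integrate (\ref{series}) against $g$, and use (\ref{fit}) and [A1]. We obtain
\[
\delta\,e^{\Psi_1+\Psi_2}\le e^{o(\Psi_0)}\big(e^{\Psi_2}+|\hat\theta-\theta|e^{\Psi_1}\big).
\]
Since $\Psi_2\ge c\Psi_0$, this says that
$|\dot\lambda_l^\top(\hat\theta-\theta)|\le e^{-\Psi_1+o(\Psi_0)}+o(1)|\hat\theta-\theta|$.
The vectors $\dot\lambda_l$, $l\in\mathcal E$, form a basis.
Hence $|\hat\theta-\theta|\le e^{-\Psi_1+o(\Psi_0)}$.
The exceptional event is negligible because $\Psi_1\le L$.
By (\ref{uc}), $\Psi_1/\Psi_0\to1$ as $\eta\to0$, uniformly in $\epsilon$.
This proves the upper bound.

\medskip
\noindent\emph{Lower bound.}
Choose a Diophantine $\theta\in\mathrm{Int}(\Theta)$, independent of $\epsilon$, with
$T_\epsilon(\theta)\ge(1-\eta)\bar T_\epsilon$.
For $l\in\mathcal E$, let $F=F_{S^-}$ be built from $\Lambda_l(\theta)$ with
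$(L_*,T_*)=(L,(1+\eta)T)$. This is possible for small $\eta$, and
$\Psi=L\alpha_d((1+\eta)T/T_\epsilon(\theta))$.
For small $\delta>0$ and $0\le t\le T$, consider the meromorphic function
\[
z\longmapsto\frac{\delta\,e^{\Psi}\phi(z)e^{-zt}}{z(z-\delta)F(z)} .
\]
For fixed $\epsilon$, the number of zeros of $F$ in an annulus of width one is bounded.
So there are arbitrarily large circles on which the lower bound in (\ref{F}) holds.
By Lemma \ref{ext}(b) and (\ref{mult}), the function is $O(|z|^{-2})$ on these circles.
Its residues therefore sum to zero:
\begin{equation}\label{res}
f(t):=1-c_le^{-\delta t}-\sum_{\zeta\in S^-}r_\zeta e^{-\zeta t}
=\sum_{\zeta=\pm iy_j}r_\zeta e^{-\zeta t},
\end{equation}
where $c_l=\phi(\delta)F(0)/F(\delta)$ and
$r_\zeta=\delta e^\Psi\phi(\zeta)/(\zeta(\zeta-\delta)F'(\zeta))$.

By (\ref{sep}), the lower bound in (\ref{F}) applies to $F(z)/(1-z/\zeta)$ at $z=\zeta$. Hence
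\[
|r_\zeta|\le\delta\,e^{\Psi-v(\zeta)+\Gamma}(1+|\zeta|)^{-K},
\]
where $\Gamma=o(\Psi)$ does not depend on $\delta$ or $l$.
We may assume $\Gamma/\log L\to\infty$. Take $\delta=e^{-\Psi-2\Gamma}$.
Then $|r_\zeta|\le e^{-\Gamma}(1+\zeta)^{-K}$ on $S^-$, because $v\ge0$.
Since $v=L$ on the rays, (\ref{res}) gives $\|f\|_{C^1[0,T]}\le C\epsilon e^{-\Gamma}$.
In a fixed disc around $0$, the function $\log(F/F(0))$ is holomorphic with real part at most
$CL$. The Borel--Carath\'eodory inequality gives $c_l=1+O(L\delta)$.

For each $l\in\mathcal E$, set $\xi_l=1-f(0)$ and $\tilde\xi_l=c_l$.
Set $\xi_k=-\sigma_kr_\zeta$ if $k\in\mathcal K_l$ and $\zeta=\lambda_k-\lambda_l\in S^-$.
Let all other coefficients be zero.
Both $\xi$ and $\tilde\xi$ converge to $\sum_{l\in\mathcal E}e_l$ in $\|\cdot\|_s$, so they lie
in $\Xi$. Let $\tilde\theta$ be $\theta$ with $\theta_0$ replaced by $\theta_0-\delta$. Then
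\[
u_l(t;\theta,\xi)-u_l(t;\tilde\theta,\tilde\xi)=e^{-\lambda_lt}(f(t)-f(0))
\qquad(l\in\mathcal E),
\]
and all other $u_l$ vanish.
By Lemma \ref{kl}, the relative entropy of the two laws of the data is at most
$CM^C(e^{-2\Gamma}+\delta^2)$. This tends to $0$, since $M\le L$.
By Le Cam's two-point argument, every estimator of $\theta_0$ has risk at least $\delta/4$ at
one of the two points. These points have the same $\theta_1,\dots,\theta_d$.
Letting $\eta\to0$ and using (\ref{uc}) proves the lower bound.

Finally, if $M^d=o(L^{d/2-1})$, the solution of $T=V(\gamma)\bar w^{2/d}L^{1-2/d}$ tends to $0$.
Inserting (\ref{small}) gives (\ref{fixed}).
\qed

\subsection{Proof of Lemma \ref{filter}}

Take $\gamma=\pi/2$, $w=w(\theta)$ and $L_*=L+L^{1-1/(2d)}$.
Let $S=S^+$ for $\Lambda=\Lambda_l(\theta)$.
By (\ref{delay}), $T'=2\sum_{x\in S}1/x$ tends to $T_0(\theta)$.
Let $\mu_S$ be the measure with density
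\[
\mu_S'(y)=\frac1\pi\sum_{x\in S}\Big(\frac1x-\frac x{x^2+y^2}\Big),\qquad
0\le\mu_S'(y)\le\frac{T'}{2\pi}\min\Big\{1,\frac{Cy^2}{M^4}\Big\}.
\]
For $\pm\re z\ge0$, we have the classical integral
\[
\frac1\pi\int_0^\infty\log\Big|1+\frac{z^2}{y^2}\Big|\Big(\frac1x-\frac x{x^2+y^2}\Big)dy
=\frac{|\re z|}x-\log\Big|1\pm\frac zx\Big| .
\]
Consequently
\[
-\frac{T'}2\re z+\int\log\Big|1+\frac{z^2}{y^2}\Big|\,d\mu_S(y)
+\sum_{x\in S}\log\Big|1-\frac zx\Big|
=\begin{cases}\log|\mathcal B_S(z)|,&\re z\ge0,\\ T'|\re z|,&\re z\le0.\end{cases}
\]
Define $y_j$ by $\mu_S(y_j)=j$, and put
\[
F_{l,\theta}(z)=e^{-T'z/2}\prod_{j\ge1}\Big(1+\frac{z^2}{y_j^2}\Big)
\prod_{x\in S}\Big(1-\frac zx\Big).
\]
Apply Lemma \ref{pot} to $\mu_S$, with $H=1$ and $P$ a constant.
It shows that $\log|F_{l,\theta}(z)|$ exceeds the function displayed above by at most
$C\log(2+|z|)$. Since $|\mathcal B_S|\le1$ on the right half-plane, (a) follows.
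Part (b) follows from (\ref{bl}), because $H\log L=o(L_*-L)$.
Lastly, $\sum_jy_j^{-2}\le\int y^{-2}d\mu_S\le CM^{-2}$ and $\sum_{x\in S}x^{-2}\le CM^{-2}$.
Hence $F_{l,\theta}(z)=e^{-T'z}(1+o(1))$ locally uniformly, which is (c).
\qed

\subsection{Proof of Theorem \ref{t2}}

First fix $J$. All estimates are uniform in $\theta\in\Theta$, in $\xi\in\Xi$, and in
$\theta^*\in\Theta$ at distance at least $1/J$ from $\partial\Theta$.

For some $\eta>0$, the $\psi_{l,\theta}$ are supported in $[T_0(\theta)+2\eta,T-2\eta]$.
They are uniformly of Gevrey order two, that is, their $j$th derivatives are bounded by
$C^{j+1}(j!)^2$. Repeated integration by parts in (\ref{G}) and Lemma \ref{filter}(a) give
\[
|G_{l,\theta}(z)|\le Ce^{-c\sqrt{|z|}}\max\{e^{-2\eta\re z},e^{-T\re z}\}.
\]
So $g_{l,\theta}$ is smooth and supported in $[2\eta,T]$.
By Lemma \ref{filter}(c) and Fourier inversion, $g_{l,\theta}-\psi_{l,\theta}'\to0$ uniformly.
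Poisson's summation formula and [A2] give, for real $x\ge-C$,
\begin{equation}\label{poisson}
\frac TN\sum_{i=1}^Ng_{l,\theta}(t_i)e^{-xt_i}
=G_{l,\theta}(x)+O\big(e^{-c\sqrt N-2\eta x}\big)=G_{l,\theta}(x)+o(\epsilon)e^{-2\eta x}.
\end{equation}

We use (\ref{poisson}) to compute the mean of $Y_l(\theta)$.
Let $\delta_l=\dot\lambda_l^\top(\theta^*-\theta)$. By (\ref{G}) and Lemma \ref{filter}(c),
\[
G_{l,\theta}(\delta_l)=(1+o(1))\,\delta_l\int\psi_{l,\theta}(t)e^{-\delta_lt}dt .
\]
For $k\in\mathcal K_l\setminus\{l\}$, put $z_k=\lambda_k(\theta)-\lambda_l(\theta)$ and
$z_k^*=\lambda_k(\theta^*)-\lambda_l(\theta)$. Both are at least $c|k|^2$.
We have $|G_{l,\theta}(z_k)|\le C(\epsilon/L)e^{-\eta z_k}$.
For $z_k\le L^2$ this follows from Lemma \ref{filter}(b), and for $z_k>L^2$ from the decay of
$G_{l,\theta}$. Since $|G_{l,\theta}'(x)|\le Ce^{-2\eta x}$ for $x\ge0$, we also have
\[
|G_{l,\theta}(z_k^*)-G_{l,\theta}(z_k)|\le C|\theta-\theta^*|\,|k|^2e^{-c|k|^2}.
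\]
We sum over these $k$, all of which satisfy $|k|\ge M\to\infty$. This gives
\begin{equation}\label{expand}
Y_l(\theta)=\xi_l\delta_l\int\psi_{l,\theta}(t)e^{-\delta_lt}dt
+o(\epsilon+|\theta-\theta^*|)+\epsilon\,\zeta_l(\theta),
\end{equation}
where $\zeta_l(\theta)=\frac TN\sum_ig_{l,\theta}(t_i)e^{\lambda_l(\theta)t_i}Z_l^{\theta^*}(t_i)$.

We have $\sup_\theta|\zeta_l(\theta)|\le C\|Z_l^{\theta^*}\|_N=O_p(1)$.
The modes $k\ne l$ contribute $o(1)$ to the variance of $Z_l^{\theta^*}(t)$.
So, uniformly over any shrinking neighbourhood of $\theta^*$, integration by parts gives
\[
\zeta_l(\theta)=\zeta_l+o_p(1),\qquad
\zeta_l=-|l|^{-\beta}\int\psi_{l,\theta^*}(t)e^{\lambda_l(\theta^*)t}dB_l(t).
\]
The $\zeta_l$ are independent standard normal variables.

By (\ref{expand}), the contrast is $O_p(\epsilon^2)$ at the net point nearest to $\theta^*$.
By (\ref{expand}), [A1] and $\psi_{l,\theta}\ge0$, its square root is everywhere at least
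$c|\theta-\theta^*|-O_p(\epsilon)$. Thus $\check\theta_J-\theta^*=O_p(\epsilon)$.
Uniformly for bounded $h$,
\[
\epsilon^{-1}Y_l(\theta^*+\epsilon h)=\zeta_l-b_l^\top h+o_p(1),\qquad
b_l=\xi_l\dot\lambda_l\int\psi_{l,\theta^*}(t)\,dt .
\]
The limiting contrast is a strictly convex quadratic. Hence
$\epsilon^{-1}(\check\theta_J-\theta^*)=I_J^{-1}\sum_lb_l\zeta_l+o_p(1)$, where
\[
I_J=\sum_lb_lb_l^\top=\sum_{l\in\{1,\dots,J\}^d}|l|^{2\beta}\xi_l^2\,
\dot\lambda_l\dot\lambda_l^\top\,
\frac{\big(\int\chi_{\theta^*}e^{-2\lambda_l(\theta^*)t}dt\big)^2}
{\int\chi_{\theta^*}^2e^{-2\lambda_l(\theta^*)t}dt}.
\]
So the bounded Lipschitz distance between the law of $\epsilon^{-1}(\check\theta_J-\theta^*)$
and $N(0,I_J^{-1})$ tends to zero uniformly.
By a diagonal argument, this remains true if $J\to\infty$ slowly enough.

The series $I(\theta^*,\xi)$ converges if $\tau>0$ or $s\ge\beta+1$.
As $J\to\infty$, $\chi\to1_{(0,1)}$ boundedly.
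The Cauchy--Schwarz inequality and dominated convergence give $I_J\to I(\theta^*,\xi)$.
If $\tau>0$, the terms are $O(e^{-c|l|^2})$, so this convergence is uniform.
\qed

\subsection{Proof of Theorem \ref{t3}}

In this proof $\lambda_k=\lambda_k(\theta^*)$. Since $\tau>0$, we have $M\le L$.
Fix $J$ and a small $\eta>0$, and put $T_1=(1-\eta)^{1-2/d}T_0(\theta^*)$.
We first show that the aliased modes can imitate the indicator function of $[0,T_1]$.

For $l\in\{1,\dots,J\}^d$, take $\gamma=\pi/2$, $L_*=(1-\eta)L$ and
$\Lambda=\Lambda_l(\theta^*)$. Let $S_l=S^-\cap[0,L^2]$.
Here $a\asymp L$, so the omitted points contribute $O(1/L)$ to the sum in (\ref{delay}), by
Lemmas \ref{ext}(a) and \ref{atoms}.
Thus $2\sum_{x\in S_l}1/x\to T_1$, while $\min S_l\to\infty$.
It follows that $\mathcal B_{S_l}(iy)\to e^{-iT_1y}$ for every real $y$.

Let $\mathcal M$ be the isometry of $L^2(0,\infty)$ that multiplies Laplace transforms by
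$\mathcal B_{S_l}$. Its range is the orthogonal complement of $\{e^{-xt}:x\in S_l\}$.
So $1-\mathcal M\mathcal M^*$ is the orthogonal projection onto the span of these exponentials.
By dominated convergence, $\mathcal M$ and $\mathcal M^*$ converge strongly to the right and
left shifts by $T_1$. Therefore
\[
(1-\mathcal M\mathcal M^*)1_{[0,T_1]}=\sum_{x\in S_l}c_{l,x}e^{-xt}\longrightarrow1_{[0,T_1]}
\quad\text{in }L^2(0,\infty).
\]
The coefficient $c_{l,x}$ is the inner product of this sum with the function whose Laplace
transform is
$\frac{2x}{z+x}\mathcal B_{S_l\setminus\{x\}}(z)/\mathcal B_{S_l\setminus\{x\}}(x)$.
That function has norm $\sqrt{2x}/|\mathcal B_{S_l\setminus\{x\}}(x)|$.
Omitting factors only increases the modulus of a Blaschke product, so (\ref{bl}) gives
$|c_{l,x}|\le\epsilon^{-1+\eta/2}$.

Define
\[
\varphi_l(t)=t-\sum_{x\in S_l}\frac{c_{l,x}}x(1-e^{-xt})\quad(l\in\{1,\dots,J\}^d),\qquad
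\varphi_k(t)=t\quad\text{for all other }k.
\]
Then $\varphi_k(0)=0$ for all $k$, and $\varphi_l'\to1_{[T_1,T]}$ in $L^2(0,T)$ for
$l\in\{1,\dots,J\}^d$.
Let $k(l,x)$ be the index in $\mathcal K_l$ with $\lambda_{k(l,x)}-\lambda_l=x$.
For $h\in\mathbb R^{d+1}$ with $|h|\le h_0$, put
\[
\theta^h=\theta^*+\epsilon h,\qquad
\xi^h=\xi^*+\epsilon\sum_{l\in\{1,\dots,J\}^d}\xi_l^*(\dot\lambda_l^\top h)
\sum_{x\in S_l}\frac{c_{l,x}}x\big(e_l-\sigma_{k(l,x)}e_{k(l,x)}\big).
\]
Only indices with $|k|\le CL$ occur in the sum. Hence
$\|\xi^h-\xi^*\|_s\le\epsilon^{\eta/3}$ and $(\theta^h,\xi^h)\in\mathcal V\cap(\Theta\times\Xi)$.
For every $l\in\{1,\dots,M-1\}^d$, the expansion of $u_l(t;\theta^h,\xi^h)$ to first order in
$h$ is
\[
\tilde u_l^h(t)=u_l(t;\theta^*,\xi^*)
-\epsilon\sum_{k\in\mathcal K_l}\sigma_k\xi_k^*(\dot\lambda_k^\top h)\varphi_k(t)e^{-\lambda_kt}.
\]
The remainder vanishes at $t=0$. By Taylor's formula in $\lambda_k$, its derivative has $L^2$
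norm at most
\[
C\epsilon^2\sum_k|k||\xi_k^*|+C\epsilon\sum_k|k||\xi_k^h-\xi_k^*|\le C\epsilon^{1+\eta/3},
\]
since $s>d/2+1$. By Lemma \ref{kl} and Pinsker's inequality, the total variation distance
between the law of the data under $(\theta^h,\xi^h)$ and $Q_{\theta^*,\tilde u^h}$ tends to zero,
uniformly in $|h|\le h_0$. As $\ell$ is bounded, we may replace the first law by the second.

Now $Q_{\theta^*,\tilde u^h}$ is the law of the data under $(\theta^*,\xi^*)$ when each $B_k$ is
given the drift $-|k|^\beta\xi_k^*(\dot\lambda_k^\top h)\varphi_k'(t)e^{-\lambda_kt}$.
Observing all these drifted Brownian motions is at least as informative as observing the data.
It is a Gaussian shift experiment in $h$, with information matrix
\[
\sum_k|k|^{2\beta}(\xi_k^*)^2\,\dot\lambda_k\dot\lambda_k^\top
\int_0^T\varphi_k'(t)^2e^{-2\lambda_kt}dt .
\]
The series converges because $s\ge\beta+1$.
As $\epsilon\to0$, it tends to the matrix $I^{\eta,J}$ in which $\varphi_l'$ is replaced by
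$1_{[T_1,T]}$ for $l\in\{1,\dots,J\}^d$.

In the experiment $N(h,\Sigma)$, the minimax risk over $|h|\le h_0$ tends to
$\int\ell\,dN(0,\Sigma)$ as $h_0\to\infty$.
This follows from Anderson's lemma and wide Gaussian priors (van der Vaart, 1998, Chapter 8).
So the lower limit in the theorem is at least $\int\ell\,dN(0,(I^{\eta,J})^{-1})$.
Finally, $I^{\eta,J}\to I(\theta^*,\xi^*)$ as $\eta\to0$ and $J\to\infty$.
\qed

\section*{References}
\begin{description}
\item Beckermann, B.\ and Kuijlaars, A.\ B.\ J.\ (2001). Superlinear convergence of conjugate
gradients. {\it SIAM Journal on Numerical Analysis}, {\bf 39}, 300--329.

\item Bibinger, M.\ and Trabs, M.\ (2020). Volatility estimation for stochastic PDEs using
high-frequency observations. {\it Stochastic Processes and their Applications}, {\bf 130},
3005--3052.

\item Bossert, P.\ (2024). Parameter estimation for second-order SPDEs in multiple space
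dimensions. {\it Statistical Inference for Stochastic Processes}, {\bf 27}.

\item Brown, H.\ J.\ and Grabovsky, Y.\ (2024). On feasibility of extrapolation of completely
monotone functions. arXiv:2401.15178.

\item Buyarov, V.\ S.\ and Rakhmanov, E.\ A.\ (1999). Families of equilibrium measures in an
external field on the real axis. {\it Sbornik: Mathematics}, {\bf 190}, 791--802.

\item Fattorini, H.\ O.\ and Russell, D.\ L.\ (1971). Exact controllability theorems for linear
parabolic equations in one space dimension. {\it Archive for Rational Mechanics and Analysis},
{\bf 43}, 272--292.

\item Hildebrandt, F.\ (2020). On generating fully discrete samples of the stochastic heat
equation on an interval. {\it Statistics \& Probability Letters}, {\bf 162}, 108750.

\item Hildebrandt, F.\ and Trabs, M.\ (2021). Parameter estimation for SPDEs based on discrete
observations in time and space. {\it Electronic Journal of Statistics}, {\bf 15}, 2716--2776.

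\item Kaino, Y.\ and Uchida, M.\ (2020). Adaptive estimator for a parabolic linear SPDE with a
small noise. arXiv:2008.05353.

\item Katz, R., Batenkov, D.\ and Giordano, G.\ (2025). Separation-free exponential fitting with
structured noise, with applications to inverse problems in parabolic PDEs. arXiv:2512.14301.

\item Katz, R., Giordano, G.\ and Batenkov, D.\ (2024). Data-driven identification of
reaction-diffusion dynamics from finitely many non-local noisy measurements by exponential
fitting. arXiv:2404.09503.

\item Koosis, P.\ (1992). {\it The Logarithmic Integral II.} Cambridge University Press.

\item Lehec, J.\ (2013). Representation formula for the entropy and functional inequalities.
{\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 49}, 885--899.

\item Rakhmanov, E.\ A.\ (1996). Equilibrium measure and the distribution of zeros of the
extremal polynomials of a discrete variable. {\it Sbornik: Mathematics}, {\bf 187}, 1213--1228.

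\item Schwartz, L.\ (1943). {\it \'Etude des sommes d'exponentielles r\'eelles.} Hermann, Paris.

\item Tonaki, Y., Kaino, Y.\ and Uchida, M.\ (2022). Parameter estimation for a linear parabolic
SPDE model in two space dimensions with a small noise. arXiv:2206.10363.

\item Tonaki, Y., Kaino, Y.\ and Uchida, M.\ (2024). Small dispersion asymptotics for an SPDE in
two space dimensions using triple increments. arXiv:2408.02224.

\item Tonaki, Y., Kaino, Y.\ and Uchida, M.\ (2026). Small noise asymptotics for linear parabolic
SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162.

\item van der Vaart, A.\ W.\ (1998). {\it Asymptotic Statistics.} Cambridge University Press.
\end{description}

\end{document}
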